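\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}

\title{Sharp Variance and Cost of Multilevel Sequential Monte Carlo Samplers for Normalizing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the multilevel sequential Monte Carlo (SMC) estimators of normalizing constants of Del Moral, Jasra, Law and Zhou. Their relative variance is determined up to constants, uniformly in the number of levels: it has the same order as under exact sampling at every level. This is proved for strongly mixing kernels with possibly unbounded weights, and for arbitrary invariant kernels when the population shrinks faster than the weights grow. The extra logarithm in the known cost bounds is thereby removed, along with the assumptions of mixing and compactness. The worst-case cost of the standard estimator is then found for every growth rate of the weights, logarithms included. Finally, a clipping of the intermediate densities is shown to give the usual multilevel cost under a moment condition alone. This covers elliptic inverse problems with log-normal permeability.
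\end{abstract}

\section{Introduction}

When a Bayesian model involves a partial differential equation (PDE), its likelihood can be evaluated only after discretization. One is led to a sequence of probability measures on a measurable space $(E,\mathcal E)$,
\begin{equation}\label{eq:target}
\eta_l(du)=\frac{\kappa_l(u)}{Z_l}\,du,\qquad Z_l=\int_E\kappa_l(u)\,du<\infty,
\end{equation}
where $du$ is $\sigma$-finite and $\kappa_l>0$ is computed with mesh size $h_l\downarrow0$. Model comparison requires the limit of $Z_l/Z_0$, and pseudo-marginal algorithms require estimates of $Z_l/Z_0$ that are non-negative and unbiased.

Multilevel Monte Carlo \cite{giles,heinrich} saves work by placing most of the samples on coarse levels. The multilevel SMC sampler \cite{bjltz} applies this idea when $\eta_l$ cannot be sampled directly. It runs one SMC sampler \cite{ddj} through $\eta_0,\eta_1,\dots$ with decreasing population sizes $N_0\ge N_1\ge\cdots$. Del Moral, Jasra, Law and Zhou \cite{djlz} bounded the variance of two unbiased estimators of $Z_L/Z_0$ produced by this sampler. They assume that $E$ is compact, that the $\kappa_l$ are bounded above and away from zero, that the Markov kernels are strongly mixing, and that $N_l>cL$. If the squared supremum distance of the weights from one is $\cO(h_l^\beta)$ and a sample costs $\cO(h_l^{-\zeta})$, with $\beta>\zeta$, they obtain mean square error (MSE) $\varepsilon^2$ at cost $\cO(\varepsilon^{-2}|\log\varepsilon|)$. In this and the other regimes their bound exceeds the usual multilevel cost by a factor $|\log\varepsilon|$. The factor reappears in \cite{bjlmz}.

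The rate $\varepsilon^{-2}$ has been proved for other estimators. Scheichl, Stuart and Teckentrup \cite{sst} use multilevel sampling from the prior. Jasra, Law, Walton and Yang \cite{jlwy} run a separate SMC sampler for each increment, and \cite{lycl} randomizes that method. These estimators are sums of signed terms and can be negative. For expectations, the multilevel SMC sampler was analysed on non-compact spaces in \cite{djl}, still under ergodicity assumptions. For general SMC samplers, \cite{lcv,mms} give finite-sample bounds in terms of $\chi^2$-divergences and of mixing times or spectral gaps.

In this article we return to the two estimators of \cite{djlz}. Write $\chi_l^2$ for the $\chi^2$-divergence of $\eta_{l+1}$ from $\eta_l$, and $V_L$ for the relative variance of the standard estimator. We prove the following.
\begin{enumerate}
\item Under the mixing assumption of \cite{djlz} and no other hypothesis, $\log(1+V_L)$ is bounded above and below by multiples of $\sum_l\log(1+\chi_l^2/N_l)$ (Theorem \ref{theo:mix}).
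\item With no mixing at all, $V_L$ has exact order $\sum_l\chi_l^2/N_l$ if the population shrinks faster than the weights grow (Theorem \ref{theo:nomix}). Both theorems also give the exact order of the variance of the second estimator.
\item Suppose that $\chi_l^2=\cO(h_l^\beta)$ and that products of weights grow at most like $h_l^{-b}$. The setting of \cite{djlz} has $b=0$. For every $b<\beta$ and all invariant kernels, both estimators attain the usual multilevel cost. For every $b\ge0$ we find the worst-case cost of the standard estimator up to constants, and this shows that the threshold $b=\beta$ is sharp (Theorem \ref{theo:cost}).
\item Unbounded weights can be brought into the range $b<\beta$ by clipping the intermediate densities. It suffices that the log-likelihoods converge at the rate $h_l^{\beta/2}$ in $L^r$ for some $r>4$ (Theorem \ref{theo:clip}).
\end{enumerate}
The lower bounds concern these estimators, not all algorithms.

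The proofs start from the standard martingale decomposition \cite{delmoral} and from the two-particle recursion of C\'erou, Del Moral and Guyader \cite{cdg}; see \cite{lw} for varying population sizes. Schweizer \cite[Section 4.2]{schweizer} notes that bounded weights alone give an $L^2$ bound on the Feynman--Kac semigroup that grows exponentially, and uses mixing to remove the growth. Our observation is that in the multilevel setting the decrease of $N_l$ absorbs it.

Section \ref{sec:est} defines the algorithm and the estimators. Section \ref{sec:theory} states the variance bounds and derives the costs. Section \ref{sec:example} verifies the assumptions for a log-normal inverse problem. The remaining proofs are in the appendices.

\section{Estimation}\label{sec:est}

\subsection{Notations}

For a measure $\mu$, a non-negative kernel $K$ and a function $f$, the symbols $\mu(f)$, $\mu K$ and $Kf$ denote the usual integrals. We put $\|f\|_\infty=\sup|f|$ and $\|f\|_\mu=\mu(f^2)^{1/2}$. The letters $c,C$ denote positive finite constants that may change between lines. They never depend on the levels, the population sizes or $\varepsilon$. We write $x\asymp y$ if $cy\le x\le Cy$. Set
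$$
z_l=\frac{Z_l}{Z_0},\qquad G_l=\frac{\kappa_{l+1}}{\kappa_l},\qquad g_l=\frac{G_l}{\eta_l(G_l)}=\frac{d\eta_{l+1}}{d\eta_l},
$$
$$
\chi_l=\|g_l-1\|_{\eta_l},\qquad H_{p,q}=\prod_{l=p}^{q-1}\|g_l\|_\infty .
$$
Empty products equal one. Note that $\|g_l\|_\infty\ge1$.

\subsection{Algorithm}

Throughout, $N_0\ge N_1\ge\cdots\ge1$ are integers and $M_l$ is a Markov kernel with $\eta_lM_l=\eta_l$. Given all earlier levels, the particles $U_l^1,\dots,U_l^{N_l}$ are drawn independently from $\xi_l$, where
$$
\xi_0=\eta_0,\qquad \xi_l(f)=\frac{\eta_{l-1}^N(G_{l-1}M_lf)}{\eta_{l-1}^N(G_{l-1})},\qquad
\eta_l^N=\frac1{N_l}\sum_{i=1}^{N_l}\delta_{U_l^i}.
$$
This is multinomial resampling followed by a move with $M_l$, exactly as in \cite{bjltz,djlz}.

\subsection{Normalizing Constant}

Let $\gamma_l^N=\big(\prod_{p<l}\eta_p^N(G_p)\big)\eta_l^N$. The standard estimator of $z_L$, and the estimator introduced in \cite{djlz} for $L\ge2$, are
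$$
\hat z_L=\prod_{p=0}^{L-1}\eta_p^N(G_p),\qquad
\tilde z_L=\eta_0^N(G_0)+\sum_{p=0}^{L-2}\gamma_p^N\big(G_p(G_{p+1}-1)\big).
$$
Both are unbiased, and $\hat z_L>0$. Their relative variances are denoted by
$$
V_L=\bbE[(\hat z_L/z_L-1)^2],\qquad \tilde V_L=\bbE[(\tilde z_L/z_L-1)^2].
$$

It is convenient to treat the two together. Put $W_p=\hat z_p/z_p$ and $\nu_p=\gamma_p^N/z_p=W_p\eta_p^N$. Call $f=(f_0,\dots,f_m)$ a \emph{centred family} if $f_p\in L^1(\eta_p)$ and $\eta_p(f_p)=0$ for each $p$, and define
$$
S(f)=\sum_{p=0}^m\nu_p(f_p),\qquad \|f\|_N^2=\sum_{p=0}^m\frac{\eta_p(f_p^2)}{N_p}.
$$
Since $\nu_p(g_p-1)=W_{p+1}-W_p$,
\begin{equation}\label{eq:f1}
\hat z_L/z_L-1=S(f)\quad\text{with}\quad f_p=g_p-1,\quad m=L-1.
\end{equation}
Next,
$$
\gamma_p^N\big(G_p(G_{p+1}-1)\big)=z_{p+2}\,\nu_p\big(g_p(g_{p+1}-1)\big)+(z_{p+2}-z_{p+1})W_{p+1}.
$$
Expanding $W_{p+1}$ and $\eta_0^N(G_0)=z_1W_1$ by \eqref{eq:f1} gives $\tilde z_L/z_L-1=S(\tilde f)$, for the centred family
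\begin{equation}\label{eq:f2}
\tilde f_p=\frac{z_{p+2}}{z_L}\,g_p(g_{p+1}-1)+\Big(1-\frac{z_{p+1}}{z_L}\mathbf 1_{\{p\ge1\}}\Big)(g_p-1),\quad m=L-2.
\end{equation}

\subsection{Clipped Densities}\label{sec:clip}

Suppose that $du$ is a prior probability $\mu$ and that $\kappa_l=e^{-\Phi_l}$ with $\Phi_l\ge0$. If the $\Phi_l$ are unbounded, $G_l$ need not be square integrable. The same difficulty is known in multilevel Markov chain Monte Carlo \cite{hqs}. Since only the limit matters, the intermediate densities may be changed. For $b,\beta>0$ and $h_l=2^{-l}$, define
\begin{equation}\label{eq:clip}
\check\kappa_0=1,\qquad \check\kappa_l=\min\big\{\max(\kappa_l,h_l^\beta),\ 2^b\check\kappa_{l-1}\big\}.
\end{equation}
The sampler is then run with $\check\kappa_l$ in place of $\kappa_l$, and with kernels invariant for the corresponding laws $\check\eta_l$. It starts from the prior, and its weights never exceed $2^b$. The floor in \eqref{eq:clip} is in the spirit of defensive sampling \cite{hesterberg}, and the cap in that of truncated importance sampling \cite{ionides}. Here the mass cut off at one level is restored at later levels.

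\section{Theory}\label{sec:theory}

\subsection{Relative Variance Bounds}

The benchmark is exact sampling, $M_l(u,\cdot)=\eta_l$. The levels are then independent, and
$$
1+V_L=\prod_{p=0}^{L-1}\Big(1+\frac{\chi_p^2}{N_p}\Big).
$$
Our first result uses only the mixing assumption of \cite{djlz}.

\begin{hypA}\label{hyp:mix}
For some $\rho\in(0,1)$, $M_l(u,\cdot)\ge\rho M_l(v,\cdot)$ for all $l\ge1$ and $u,v\in E$.
\end{hypA}

\begin{theorem}\label{theo:mix}
Assume (A\ref{hyp:mix}).

(i) For all $L\ge1$ and $N_0\ge\dots\ge N_{L-1}\ge1$, with infinite values allowed,
$$
\frac{\rho^7}{12}\sum_{p=0}^{L-1}\log\Big(1+\frac{\chi_p^2}{N_p}\Big)\le\log(1+V_L)\le
\frac{12}{\rho^7}\sum_{p=0}^{L-1}\log\Big(1+\frac{\chi_p^2}{N_p}\Big).
$$

(ii) Suppose that $\max_{p<m}\chi_p^2\le R$ and $\sum_{p<m}\chi_p^2/N_p\le R$. Then there is a $C$, depending only on $\rho$ and $R$, such that every centred family $f=(f_0,\dots,f_m)$ satisfies
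$$
C^{-1}\|f\|_N^2\le\bbE[S(f)^2]\le C\|f\|_N^2 .
$$
\end{theorem}

\begin{rem}
Under the hypotheses of \cite[Theorems 1 and 2]{djlz}, both $\chi_p$ and $\sum_p1/N_p$ are bounded. Part (ii) then gives
\begin{equation}\label{eq:order}
V_L\asymp\sum_{p=0}^{L-1}\frac{\chi_p^2}{N_p},\qquad
\tilde V_L\asymp\sum_{p=0}^{L-2}\frac{\eta_p(\tilde f_p^2)}{N_p}.
\end{equation}
For comparison, \cite[Theorem 1]{djlz} states that
$$
V_L\le C\sum_{p=0}^{L-1}\frac1{N_p}\Big\{\Big(\sum_{q=p}^{L-1}\|g_q-1\|_\infty\Big)^2+\frac{p+1}{N_p}\|g_p-1\|_\infty\Big\}.
$$
\end{rem}

The second result holds for all invariant kernels, including the identity. Define
$$
\pi_p=\prod_{k<p}\Big(1-\frac1{N_k}\Big),\qquad
K_p=\min\Big\{H_{0,p},\ 1+\sum_{k<p}\frac{H_{k,p}}{N_k}\Big\}.
$$

\begin{theorem}\label{theo:nomix}
Let $H_{0,m}<\infty$, and let $f=(f_0,\dots,f_m)$ be a centred family with $\|f\|_N<\infty$.

(i) For all $N_0\ge\dots\ge N_m\ge1$,
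$$
\bbE[S(f)^2]\le\sum_{p=0}^m\frac{K_p}{N_p}\Big(\sum_{q=p}^mH_{p,q}^{1/2}\|f_q\|_{\eta_q}\Big)^2 .
$$

(ii) Suppose that $N_p\ge2$ for $p<m$ and that, for some $A\ge1$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:thin}
H_{p,q}N_q\le A\lambda^{q-p}N_p,\qquad 0\le p\le q\le m.
\end{equation}
Then, with $\delta=A\lambda/((1-\lambda)N_m)$,
$$
\frac{4^{-\delta}}{(1+\sqrt{A\lambda})^2}\,\|f\|_N^2\le\bbE[S(f)^2]\le\frac{A(1+\delta)}{(1-\sqrt\lambda)^2}\,\|f\|_N^2 .
$$
In particular \eqref{eq:order} holds, with constants depending only on $A$ and $\lambda$.
\end{theorem}

For $A=1$, condition \eqref{eq:thin} reads $\|g_p\|_\infty N_{p+1}/N_p\le\lambda$, and it implies $N_p\ge2$ for $p<m$. In a large population, $g_p(u)N_{p+1}/N_p$ is approximately the mean number of offspring of a particle at $u$. The condition thus asks that reproduction be subcritical. Theorems \ref{theo:mix} and \ref{theo:nomix} are proved in Appendices \ref{app:mix} and \ref{app:nomix}.

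\subsection{Cost Analysis}

We take $h_l=2^{-l}$; another geometric sequence only multiplies all the rates below by a common factor. Fix $\zeta>0$ and charge $h_l^{-\zeta}$ for generating and weighting one particle at level $l$, so that
$$
{\rm COST}=\sum_{l=0}^{L-1}N_lh_l^{-\zeta}.
$$

\begin{hypA}\label{hyp:rates}
There are $z_\infty\in(0,\infty)$, $b\ge0$ and $2\alpha\ge\beta>0$ such that, for all $0\le p\le q$,
$$
\text{(i) }\ |z_p/z_\infty-1|\le Ch_p^\alpha;\qquad
\text{(ii) }\ \chi_p^2\le Ch_p^\beta;\qquad
\text{(iii) }\ H_{p,q}\le C(h_p/h_q)^b .
$$
\end{hypA}

The rate assumption of \cite{djlz} is $\|g_p-1\|_\infty^2\le Ch_p^\beta$ or $\|G_p-1\|_\infty^2\le Ch_p^\beta$. Either one implies (ii), and (iii) with $b=0$. When $b>0$ the weights need not converge uniformly, and they need not be bounded away from zero. Put
$$
s_{p,L}^2=h_p^b\sum_{q=p}^{L-1}h_q^{\beta-b},\qquad \Delta=\sum_{p=0}^{L-1}\frac{s_{p,L}^2}{N_p}.
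$$
The next result is proved in Appendix \ref{app:rates}.

\begin{prop}\label{prop:rates}
(i) Assume (A\ref{hyp:rates}). For all invariant kernels, all $L\ge2$ and all $N_0\ge\dots\ge N_{L-1}\ge1$,
$$
\max\{V_L,\tilde V_L\}\le C\Delta\,(1+h_L^{-\beta}\Delta),
$$
where $C$ does not depend on the kernels.

(ii) For any $b\ge0$ and $2\alpha\ge\beta>0$ there are densities and invariant kernels satisfying (A\ref{hyp:rates}), with $c\le\kappa_l\le C$ and $z_l/z_\infty=1+h_l^\alpha$, such that for all $L\ge1$ and all population sizes
$$
V_L\ge c\sum_{p=0}^{L-1}\frac{\pi_ps_{p,L}^2}{N_p}.
$$
\end{prop}

Define $\mathcal C(\varepsilon)$ by the following table.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & \zeta<\max\{\beta,b\} & \zeta=\max\{\beta,b\} & \zeta>\max\{\beta,b\}\\ \hline
b<\beta & \varepsilon^{-2} & \varepsilon^{-2}|\log\varepsilon|^2 & \varepsilon^{-2-(\zeta-\beta)/\alpha}\\
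b=\beta & \varepsilon^{-2}|\log\varepsilon| & \varepsilon^{-2}|\log\varepsilon|^3 & \varepsilon^{-2-(\zeta-\beta)/\alpha}\\
b>\beta & \varepsilon^{-2-(b-\beta)/\alpha} & \varepsilon^{-2-(b-\beta)/\alpha}|\log\varepsilon|^2 & \varepsilon^{-2-(\zeta-\beta)/\alpha}
\end{array}
$$

\begin{theorem}\label{theo:cost}
(i) Assume (A\ref{hyp:rates}). For every $\varepsilon\in(0,1/2)$ there are $L$ and $N_0\ge\dots\ge N_{L-1}$ with ${\rm COST}\le C\,\mathcal C(\varepsilon)$ such that, for all invariant kernels,
$$
\bbE[(\hat z_L/z_\infty-1)^2]+\bbE[(\tilde z_L/z_\infty-1)^2]\le C\varepsilon^2 .
$$

(ii) In the model of Proposition \ref{prop:rates}(ii), for all small $\varepsilon$, every choice of $L$ and $N_0\ge\dots\ge N_{L-1}$ with $\bbE[(\hat z_L/z_\infty-1)^2]\le\varepsilon^2$ has ${\rm COST}\ge c\,\mathcal C(\varepsilon)$.
\end{theorem}

The first row of the table improves each of the three cases of \cite[Corollaries 3.1 and 3.2]{djlz} by a factor $|\log\varepsilon|$, under weaker hypotheses. The table also shows that cost $\cO(\varepsilon^{-2})$ is guaranteed for the standard estimator if and only if $\beta>\max\{b,\zeta\}$.

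\begin{proof}[Proof of Theorem \ref{theo:cost}]
Let $L_\varepsilon=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$ and $\Sigma_L=\sum_{p<L}s_{p,L}h_p^{-\zeta/2}$. According as $b<\beta$, $b=\beta$ or $b>\beta$, the order of $s_{p,L}^2$ is $h_p^\beta$, $(L-p)h_p^\beta$ or $h_p^bh_L^{\beta-b}$. Summing over $p$ in each case gives
\begin{equation}\label{eq:table}
\varepsilon^{-2}\Sigma_L^2\asymp\mathcal C(\varepsilon)\qquad\text{when } L\ge1 \text{ and } L=L_\varepsilon+\cO(1).
\end{equation}

(i) Take $L=\max\{2,L_\varepsilon\}$ and $N_p=\lceil\varepsilon^{-2}\Sigma_Ls_{p,L}h_p^{\zeta/2}\rceil$, which is non-increasing in $p$. Then $\Delta\le\varepsilon^2$. Since $2\alpha\ge\beta$, we have $h_L^{-\beta}\le C\varepsilon^{-2}$. By Proposition \ref{prop:rates}(i) both relative variances are $\cO(\varepsilon^2)$, and by (A\ref{hyp:rates})(i) so is the squared bias. The cost is at most $\varepsilon^{-2}\Sigma_L^2+Ch_L^{-\zeta}$. As $\Sigma_L^2\ge h_{L-1}^{\beta-\zeta}$, the second term is at most $Ch_L^{-\beta}\Sigma_L^2\le C\varepsilon^{-2}\Sigma_L^2$. Now apply \eqref{eq:table}.

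(ii) The relative MSE equals $(1+h_L^\alpha)^2V_L+h_L^{2\alpha}$, so $L\ge L_\varepsilon$ and $V_L\le\varepsilon^2$. Let $m=L_\varepsilon-m_0$, for a constant $m_0$ to be chosen. For $p<m$ we have $s_{p,L}^2\ge s_{p,m}^2\ge h_m^\beta$, and $\sum_{p<m}\pi_p/N_p=1-\pi_m$. Hence
$$
\varepsilon^2\ge c\sum_{p<m}\frac{\pi_ps_{p,m}^2}{N_p}\ge c\,h_m^\beta(1-\pi_m)\ge c\,2^{\beta(m_0-1)}\varepsilon^2(1-\pi_m).
$$
For $m_0$ large enough this forces $\pi_m\ge1/2$. The first inequality then gives $\sum_{p<m}s_{p,m}^2/N_p\le C\varepsilon^2$. By Cauchy--Schwarz, $\Sigma_m^2\le C\varepsilon^2\,{\rm COST}$, and \eqref{eq:table} completes the proof.
\end{proof}

\subsection{Unbounded Weights}

We now take the setting of Section \ref{sec:clip} and make no assumption on the ratios $\kappa_{l+1}/\kappa_l$.

\begin{hypA}\label{hyp:moment}
The measure $du=\mu(du)$ is a probability, $\kappa_l=e^{-\Phi_l}$ with $\Phi_l:E\to[0,\infty)$ for $0\le l\le\infty$, and
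$$
\|\Phi_l-\Phi_\infty\|_{L^r(\mu)}\le Ch_l^{\beta/2}.
$$
\end{hypA}

\begin{theorem}\label{theo:clip}
Assume (A\ref{hyp:moment}) and one of the following:
\begin{itemize}
\item[(a)] $r>4$ and $2\beta/(r-2)\le b<\beta$;
\item[(b)] $r=2$, $\sup_l\|\Phi_l\|_\infty<\infty$ and $0<b<\beta$.
\end{itemize}
Then the clipped densities \eqref{eq:clip} satisfy (A\ref{hyp:rates}) with these $\beta$ and $b$, with $\alpha=\beta/2$, and with $z_\infty=Z_\infty:=\mu(\kappa_\infty)$. Consequently, for all $\check\eta_l$-invariant kernels, both estimators approximate $Z_\infty$ with MSE $\cO(\varepsilon^2)$ at the cost in the first row of the table.
\end{theorem}

If $\kappa_l$ costs $\cO(h_l^{-\zeta})$ to evaluate, then so does $\check\kappa_l$, because the costs of the earlier levels form a geometric sum.

\begin{rem}
Some change of the densities is necessary. Let $\mu=\mathcal N(0,1)$, let $\Phi_l(u)=h_l^{\beta/2}e^{|u|}$ for odd $l$, and let $\Phi_l=0$ for even $l$ and $l=\infty$. Then (A\ref{hyp:moment}) holds for every finite $r$, but $\chi_1=\infty$. Without clipping, $V_L=\infty$ for all $L\ge2$, even under exact sampling.
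\end{rem}

The number $4$ in (a) cannot be lowered by choosing a different pointwise rule.

\begin{prop}\label{prop:four}
Let $2\le r<4$ and $\beta>0$. There is a model satisfying (A\ref{hyp:moment}) with the following property. Let $\check\kappa_l(u)=\Psi_l(\kappa_0(u),\dots,\kappa_l(u))>0$ be densities whose laws converge in total variation to $\eta_\infty=\kappa_\infty\mu/Z_\infty$. Then they cannot satisfy (A\ref{hyp:rates})(ii)--(iii) with the same $\beta$ and some $b<\beta$.
\end{prop}

Theorem \ref{theo:clip} and Proposition \ref{prop:four} are proved in Appendix \ref{app:clip}. The endpoint $r=4$ is left open.

\section{Example}\label{sec:example}

The elliptic problem with uniform prior in \cite[Section 4]{djlz} has $b=0$, $\beta=2\alpha=2$ and $\zeta=1$. Theorem \ref{theo:cost} therefore gives cost $\cO(\varepsilon^{-2})$ for it, without clipping. We consider a log-normal version, for which the state space is not compact.

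\subsection{Setup}

Let $D\subset\bbR^d$ be a bounded interval ($d=1$) or a convex polygon ($d=2$). Let $\mathsf f\in L^2(D)$ and $e_1,\dots,e_n\in C^1(\overline D)$. The prior is $\mu=\mathcal N(0,I)$ on $E=\bbR^n$, and the pressure $P\in H_0^1(D)$ solves
$$
-\nabla\cdot(e^{v}\nabla P)=\mathsf f,\qquad v=\sum_{k=1}^nu_ke_k .
$$
Let $P_l$ be the piecewise linear Galerkin solution on the $l$-th uniform refinement of a fixed mesh, and let $P_\infty=P$. Element integrals are taken to be exact and of unit cost. Given $o_1,\dots,o_J\in L^2(D)$, data $y\in\bbR^J$ and a positive definite noise covariance $\Xi$, set
$$
\mathcal G_l(u)=\Big(\int_Do_jP_l\,dx\Big)_{j=1}^J,\qquad
\Phi_l(u)=\tfrac12\big|\Xi^{-1/2}(y-\mathcal G_l(u))\big|^2 .
$$

\subsection{Verification of Assumptions}

Let $\Theta=\exp\|v\|_{C^1}$, so that $\Theta^{-1}\le e^v\le\Theta$ and $|\nabla v|\le\Theta$. Coercivity gives $\|P_l\|_{H^1}\le C\Theta$ for $l\le\infty$. On a convex domain, the Dirichlet Laplacian satisfies $\|P\|_{H^2}\le C\|\Delta P\|_{L^2}$ \cite{grisvard}. Since $-\Delta P=e^{-v}\mathsf f+\nabla v\cdot\nabla P$, we get $\|P\|_{H^2}\le C\Theta^2$. C\'ea's lemma then gives $\|P-P_l\|_{H^1}\le C\Theta^4h_l$.

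The same bound holds for the dual problems, in which $o_j$ replaces $\mathsf f$. By Galerkin orthogonality, $|\mathcal G_l-\mathcal G_\infty|\le C\Theta^9h_l^2$, and hence
$$
|\Phi_l-\Phi_\infty|\le C\Theta^{10}h_l^2 .
$$
As $\Theta\le e^{C|u|}$ has moments of all orders, (A\ref{hyp:moment}) holds with $\beta=4$ and $r=6$, and we may clip with $b=2$.

A tridiagonal solver gives $\zeta=1$ when $d=1$, and nested dissection \cite{lrt} gives $\zeta=3$ when $d=2$. In both cases $\zeta<\beta$. By Theorem \ref{theo:clip}, one run of the sampler returns a strictly positive estimate of $Z_\infty$ with MSE $\cO(\varepsilon^2)$ at cost $\cO(\varepsilon^{-2})$. Any fixed number of Metropolis--Hastings steps may be used at each level, and no ergodicity has to be checked.

\appendix

\section{Notations}\label{app:not}

Let $\mathscr F_p$ be generated by the particles up to level $p$, with $\mathscr F_{-1}$ trivial. Define
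$$
Q_p(u,dv)=g_{p-1}(u)M_p(u,dv),\qquad Q_{p,q}=Q_{p+1}\cdots Q_q,\qquad \psi_{p,q}=Q_{p,q}1,
$$
where $Q_{p,p}$ is the identity. Then $\eta_pQ_{p,q}=\eta_q$ and $\psi_{p,q}\le H_{p,q}$. Put $\hat\nu_p=W_p\xi_p$. By the definition of the algorithm,
$$
\hat\nu_0=\eta_0,\qquad \hat\nu_{p+1}=\nu_pQ_{p+1},\qquad \bbE[\nu_p\mid\mathscr F_{p-1}]=\hat\nu_p .
$$
Thus $\bbE[\nu_p]=\bbE[\hat\nu_p]=\eta_p$. In particular, the particles at level $p$ almost surely avoid any given $\eta_p$-null set.

To a centred family $f$ we associate the centred family $F$ given by
\begin{equation}\label{eq:F}
F_p=\sum_{q=p}^mQ_{p,q}f_q=f_p+Q_{p+1}F_{p+1},\qquad F_{m+1}=0.
\end{equation}
For the family \eqref{eq:f1}, $F_p=\psi_{p,L}-1$. Since $\nu_p(f_p)=\nu_p(F_p)-\hat\nu_{p+1}(F_{p+1})$ and $\hat\nu_0(F_0)=0$, we have $S(f)=\sum_p(\nu_p-\hat\nu_p)(F_p)$. The terms are integrable martingale differences. Therefore, with values in $[0,\infty]$,
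\begin{equation}\label{eq:mart}
\bbE[S(f)^2]=\sum_{p=0}^m\frac1{N_p}\bbE\big[W_p^2\Var_{\xi_p}(F_p)\big].
\end{equation}

\section{Proofs for Theorem \ref{theo:mix}}\label{app:mix}

Integrating (A\ref{hyp:mix}) against $\eta_p$ in either variable gives $\rho\eta_p\le M_p(u,\cdot)\le\rho^{-1}\eta_p$. The same bounds hold for $\xi_p$. Since $\Var_\xi(\varphi)=\inf_t\xi((\varphi-t)^2)$, it follows that
\begin{equation}\label{eq:varcomp}
\rho\Var_{\eta_p}(\varphi)\le\Var_{\xi_p}(\varphi)\le\rho^{-1}\Var_{\eta_p}(\varphi).
\end{equation}

\begin{lemma}\label{lem:L1}
Assume (A\ref{hyp:mix}). For a centred family $f$, let $\tau_p=\eta_p(|F_p|)$ and $T=\sum_{p\le m}\tau_p^2/N_p$. Then
$$
\|M_pF_p\|_\infty\le\frac{\tau_p}\rho\quad(p\ge1),\qquad
\sum_{p=0}^m\frac{\tau_{p+1}^2}{N_p}\le T\le\frac1{\rho^2}\sum_{p=0}^m\frac{\eta_p(|f_p|)^2}{N_p}.
$$
\end{lemma}

\begin{proof}
The first inequality follows from $M_p(u,\cdot)\le\rho^{-1}\eta_p$, and the second from $N_p\ge N_{p+1}$. As $F_p$ is centred, $M_pF_p=(M_p-\rho\eta_p)F_p$. The kernel $M_p-\rho\eta_p$ is non-negative and sends $\eta_p$ to $(1-\rho)\eta_p$. So $\eta_p(|M_pF_p|)\le(1-\rho)\tau_p$, and \eqref{eq:F} gives
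$$
\tau_p\le\eta_p(|f_p|)+\eta_{p+1}(|M_{p+1}F_{p+1}|)\le\eta_p(|f_p|)+(1-\rho)\tau_{p+1}.
$$
By Minkowski's inequality, $T^{1/2}\le(\sum_p\eta_p(|f_p|)^2/N_p)^{1/2}+(1-\rho)T^{1/2}$. As $T<\infty$, the third inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:mix}]
(i) Take the family \eqref{eq:f1}. Write $\psi_p=\psi_{p,L}$, $\sigma_p=\|\psi_p-1\|_{\eta_p}$ and $\ell_p(x)=\log(1+x^2/N_p)$. For $x,y\ge0$ and $a\ge1$,
\begin{equation}\label{eq:ell}
\ell_p(ax)\le a^2\ell_p(x),\qquad \ell_p(x+y)\le2\ell_p(x)+\frac{2y^2}{N_p},\qquad
\frac{\min\{x,2\}^2}{N_p}\le5\ell_p(x).
\end{equation}
These follow from the concavity and subadditivity of $t\mapsto\log(1+t)$, and from $t/(1+t)\le\log(1+t)\le t$.

Let $Y_p=\nu_p(\psi_p)$ and $Y_{-1}=1$. Then $Y_{L-1}=W_L$ and $Y_{p-1}=W_p\xi_p(\psi_p)$, so
$$
\bbE[Y_p^2\mid\mathscr F_{p-1}]=Y_{p-1}^2\Big(1+\frac{\Var_{\xi_p}(\psi_p)}{N_p\,\xi_p(\psi_p)^2}\Big).
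$$
We have $\xi_p(\psi_p)\in[\rho,\rho^{-1}]$. By \eqref{eq:varcomp}, the bracket lies between $1+\rho^3\sigma_p^2/N_p$ and $1+\rho^{-3}\sigma_p^2/N_p$. Iterating and using concavity,
\begin{equation}\label{eq:prod}
\rho^3\sum_p\ell_p(\sigma_p)\le\log(1+V_L)\le\rho^{-3}\sum_p\ell_p(\sigma_p).
\end{equation}

It remains to compare $\sigma_p$ with $\chi_p$. The function $\bar\psi_p=M_{p+1}\psi_{p+1}$ takes values in $[\rho,\rho^{-1}]$, and $\|\bar\psi_p-1\|_\infty\le\tau_{p+1}/\rho$ by Lemma \ref{lem:L1}. The identity $\psi_p-1=\bar\psi_p(g_p-1)+(\bar\psi_p-1)$ therefore gives
$$
\sigma_p\le\rho^{-1}(\chi_p+\tau_{p+1}),\qquad \chi_p\le\rho^{-2}(\sigma_p+\tau_{p+1}).
$$
Both $g_p$ and $\psi_p$ are probability densities with respect to $\eta_p$. Hence $\eta_p(|g_p-1|)\le\min\{\chi_p,2\}$ and $\tau_p\le\min\{\sigma_p,2\}$. By Lemma \ref{lem:L1} and \eqref{eq:ell},
$$
T\le5\rho^{-2}\sum_p\ell_p(\chi_p),\qquad T\le5\sum_p\ell_p(\sigma_p).
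$$
Using \eqref{eq:ell} again,
\begin{align*}
\sum_p\ell_p(\sigma_p)&\le2\rho^{-2}\Big(\sum_p\ell_p(\chi_p)+T\Big)\le12\rho^{-4}\sum_p\ell_p(\chi_p),\\
\sum_p\ell_p(\chi_p)&\le2\rho^{-4}\Big(\sum_p\ell_p(\sigma_p)+T\Big)\le12\rho^{-4}\sum_p\ell_p(\sigma_p).
\end{align*}
Together with \eqref{eq:prod}, this proves (i).

(ii) By (i), $1\le\bbE[W_p^2]\le\exp(12R/\rho^7)$ for $p\le m$. So \eqref{eq:mart} and \eqref{eq:varcomp} give $\bbE[S(f)^2]\asymp\|F\|_N^2$. For $p<m$ we have $F_p-f_p=g_pM_{p+1}F_{p+1}$ and $\eta_p(g_p^2)\le1+R$, while $F_m=f_m$. By Lemma \ref{lem:L1},
$$
\|F-f\|_N^2\le\rho^{-2}(1+R)\,T,\qquad T\le\min\{\|F\|_N^2,\ \rho^{-2}\|f\|_N^2\}.
$$
The triangle inequality now gives $\|F\|_N\asymp\|f\|_N$. All constants depend only on $\rho$ and $R$.
\end{proof}

\section{Proofs for Theorem \ref{theo:nomix}}\label{app:nomix}

The next lemma compares the variance with its large-population approximation $\|F\|_N^2$, for all population sizes.

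\begin{lemma}\label{lem:sandwich}
If $H_{0,m}<\infty$, then every centred family $f$ satisfies
$$
\sum_{p=0}^m\frac{\pi_p}{N_p}\eta_p(F_p^2)\le\bbE[S(f)^2]\le\sum_{p=0}^m\frac{K_p}{N_p}\eta_p(F_p^2).
$$
\end{lemma}

\begin{proof}
Let $\Lambda_p=\bbE[\hat\nu_p\otimes\hat\nu_p]$, so that $\Lambda_{p+1}=\bbE[\nu_p^{\otimes2}]\,Q_{p+1}^{\otimes2}$. For $\Psi\ge0$ on $E^2$ write $\Psi^{\rm d}(u)=\Psi(u,u)$. As in \cite{cdg}, conditional independence of the particles gives
\begin{equation}\label{eq:pair}
\bbE[\nu_p^{\otimes2}(\Psi)]=\Big(1-\frac1{N_p}\Big)\Lambda_p(\Psi)+\frac1{N_p}\Lambda_p(1\otimes\Psi^{\rm d}).
\end{equation}
Dropping the last term, we get $\Lambda_p\ge\pi_p\eta_p^{\otimes2}$ by induction. Hence
$$
\bbE[W_p^2\Var_{\xi_p}(F_p)]=\frac12\int(F_p(u)-F_p(v))^2\Lambda_p(du,dv)\ge\pi_p\eta_p(F_p^2),
$$
and \eqref{eq:mart} yields the lower bound.

For the upper bound, let $a_p=\sum_{k<p}H_{k,p}\pi_k/N_k$. We claim that, for $\varphi,\varphi'\ge0$ with $\varphi$ bounded,
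\begin{equation}\label{eq:claim}
\Lambda_p(\varphi\otimes\varphi')\le\big(\pi_p\eta_p(\varphi)+a_p\|\varphi\|_\infty\big)\eta_p(\varphi').
\end{equation}
This is an equality for $p=0$. If it holds at $p$, then
$$
\Lambda_p(1\otimes\varphi\varphi')\le(\pi_p+a_p)\|\varphi\|_\infty\eta_p(\varphi'),
$$
and \eqref{eq:pair} gives
$$
\bbE[\nu_p(\varphi)\nu_p(\varphi')]\le\Big(\pi_{p+1}\eta_p(\varphi)+\Big(a_p+\frac{\pi_p}{N_p}\Big)\|\varphi\|_\infty\Big)\eta_p(\varphi').
$$
Apply this to $Q_{p+1}\varphi$ and $Q_{p+1}\varphi'$. We have $\|Q_{p+1}\varphi\|_\infty\le\|g_p\|_\infty\|\varphi\|_\infty$ and $a_{p+1}=\|g_p\|_\infty(a_p+\pi_p/N_p)$, so \eqref{eq:claim} holds at $p+1$.

It follows that
$$
\bbE[W_p^2\Var_{\xi_p}(F_p)]\le\Lambda_p(1\otimes F_p^2)\le(\pi_p+a_p)\eta_p(F_p^2).
$$
Finally $\pi_p+a_p\le K_p$, because $\pi_k\le1$, $H_{k,p}\le H_{0,p}$ and $\pi_p+\sum_{k<p}\pi_k/N_k=1$.
\end{proof}

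\begin{proof}[Proof of Theorem \ref{theo:nomix}]
By Cauchy--Schwarz, $(Q_{p,q}\varphi)^2\le\psi_{p,q}\,Q_{p,q}(\varphi^2)$. Integrating against $\eta_p$,
\begin{equation}\label{eq:op}
\|Q_{p,q}\varphi\|_{\eta_p}\le H_{p,q}^{1/2}\|\varphi\|_{\eta_q}.
\end{equation}
Part (i) follows from \eqref{eq:F}, \eqref{eq:op} and Lemma \ref{lem:sandwich}.

Now assume \eqref{eq:thin}. By \eqref{eq:op},
$$
\frac{\|F_p\|_{\eta_p}}{\sqrt{N_p}}\le\sqrt A\sum_{q=p}^m\lambda^{(q-p)/2}\frac{\|f_q\|_{\eta_q}}{\sqrt{N_q}},
$$
so Young's convolution inequality gives $\|F\|_N\le\sqrt A\,(1-\sqrt\lambda)^{-1}\|f\|_N$. In the other direction, $f_p=F_p-Q_{p+1}F_{p+1}$ and \eqref{eq:op} give $\|f\|_N\le(1+\sqrt{A\lambda})\|F\|_N$.

For $p\le m$, \eqref{eq:thin} also gives
$$
\sum_{k<p}\frac1{N_k}\le\sum_{k<p}\frac{H_{k,p}}{N_k}\le\frac{A\lambda}{(1-\lambda)N_p}\le\delta .
$$
Thus $K_p\le1+\delta$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, also $\pi_p\ge4^{-\delta}$. Part (ii) now follows from Lemma \ref{lem:sandwich}.
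\end{proof}

\section{Proofs for Proposition \ref{prop:rates}}\label{app:rates}

Summing \eqref{eq:op} over $q$ would lose a factor $L-p$ when $b=\beta$. The next lemma avoids this loss.

\begin{lemma}\label{lem:critical}
Assume (A\ref{hyp:rates})(ii)--(iii). Let $(f_0,\dots,f_{L-1})$ be a centred family with $\|f_q\|_\infty\le C$ and $\eta_q(f_q^2)\le Ch_q^\beta$. Then $\eta_p(F_p^2)\le Cs_{p,L}^2$.
\end{lemma}

\begin{proof}
We may assume $b>0$, since replacing $b=0$ by $\beta/2$ changes $s_{p,L}$ by a bounded factor. Fix $p$ and put
$$
w_q=\Big(Q_{p,q}\big(f_q^2+(g_q-1)^2\big)\Big)^{1/2},\qquad w=\sum_{q=p}^{L-1}w_q .
$$
By (A\ref{hyp:rates})(iii) the $g_q$ are uniformly bounded. Therefore
$$
\eta_p(w_q^2)\le Ch_q^\beta,\qquad \|w_q\|_\infty^2\le C(h_p/h_q)^b .
$$
By Cauchy--Schwarz, $|Q_{p,q}f_q|\le\psi_{p,q}^{1/2}w_q$ and
$$
\psi_{p,q+1}=\psi_{p,q}+Q_{p,q}(g_q-1)\le\psi_{p,q}+\psi_{p,q}^{1/2}w_q\le(\psi_{p,q}^{1/2}+w_q)^2 .
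$$
Hence $\psi_{p,q}^{1/2}\le1+w$ for $p\le q\le L$, and $|F_p|\le w+w^2$.

Minkowski's inequality gives $\eta_p(w^2)\le Ch_p^\beta\le Cs_{p,L}^2$. To bound $\eta_p(w^4)$, expand the fourth power and order the four indices. Bound the two factors with the smallest indices in supremum norm, and the other two by Cauchy--Schwarz:
\begin{align*}
\eta_p(w^4)&\le24\sum_{q=p}^{L-1}\Big(\sum_{k=p}^q\|w_k\|_\infty\Big)^2\|w_q\|_{\eta_p}\sum_{k=q}^{L-1}\|w_k\|_{\eta_p}\\
&\le C\sum_{q=p}^{L-1}(h_p/h_q)^bh_q^\beta=Cs_{p,L}^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rates}(i)]
The $z_l$ are positive and have a positive limit, so $z_l\asymp1$. Also $\|g_q\|_\infty\le C$, and so $\eta_q(g_q^2(g_{q+1}-1)^2)\le C\chi_{q+1}^2$. Thus Lemma \ref{lem:critical} applies to \eqref{eq:f1}, and to \eqref{eq:f2} extended by $\tilde f_{L-1}=0$. For $k<p\le L-1$,
$$
H_{k,p}\le C(h_k/h_{L-1})^b\le Ch_L^{-\beta}s_{k,L}^2 .
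$$
Hence $K_p\le1+Ch_L^{-\beta}\Delta$, and Lemma \ref{lem:sandwich} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rates}(ii)]
In each case below we define functions $\bar\kappa_l$ with integrals $\bar Z_l$, and set $\kappa_l=(1+h_l^\alpha)\bar\kappa_l/\bar Z_l$. Then $z_l/z_\infty=1+h_l^\alpha$, and $\eta_l$ and $g_l$ are determined by the $\bar\kappa_l$. By Lemma \ref{lem:sandwich}, it suffices to check (A\ref{hyp:rates})(ii)--(iii) and
\begin{equation}\label{eq:need}
\Var_{\eta_p}(\psi_{p,L})\ge cs_{p,L}^2 .
\end{equation}

\noindent\textbf{Case $b<\beta$.} Let $E=\{-1,1\}$ with counting measure, $\bar\kappa_l(u)=1+h_l^{\beta/2}u/2$ and $M_l(u,\cdot)=\eta_l$. Then $|g_l-1|\asymp h_l^{\beta/2}$ at both points, so $H_{p,q}\le C$. Moreover $\psi_{p,L}=g_p$ and $s_{p,L}^2\asymp h_p^\beta$, which gives \eqref{eq:need}.

\medskip
\noindent\textbf{Case $b\ge\beta$.} Let $B=2^b$. Let $E$ be the union of the intervals $I_j=\{j\}\times(0,h_j^\beta]$, $j\ge0$, with Lebesgue measure. Its total length is $|E|=(1-2^{-\beta})^{-1}$. Let $\bar\kappa_l$ equal $B$ on $I_0\cup\dots\cup I_{l-1}$ and $1$ elsewhere. Then $|E|\le\bar Z_l\le\bar Z_{l+1}\le B|E|$ and
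$$
g_l=\frac{\bar Z_l}{\bar Z_{l+1}}\big(1+(B-1)\mathbf 1_{I_l}\big).
$$
So $\|g_l\|_\infty\le B$ and $\chi_l^2\le(B-1)^2\eta_l(I_l)\le Ch_l^\beta$.

Let $M_l$ be the deterministic kernel that exchanges $(l-1,x)$ and $(l,Bx)$ for $0<x\le h_l^\beta/B$, and fixes all other points. It preserves $\eta_l$, because the Jacobian $B$ equals the ratio of the densities on $I_{l-1}$ and $I_l$.

Start from $u$ at level $p$ and apply $M_{p+1},\dots,M_q$. By induction on $q$, the resulting point lies in $I_q$ exactly when $u$ belongs to $J_q=\{p\}\times(0,B^{p-q}h_q^\beta]$. The sets $J_q$ decrease from $J_p=I_p$. Therefore
$$
\frac{\bar Z_L}{\bar Z_p}\psi_{p,L}=\prod_{q=p}^{L-1}\big(1+(B-1)\mathbf 1_{J_q}\big)=1+(B-1)\theta,\qquad
\theta=\sum_{q=p}^{L-1}B^{q-p}\mathbf 1_{J_q}.
$$
The function $\theta$ vanishes off $I_p$, and $\eta_p(I_p)\le1/|E|=1-2^{-\beta}$. By Cauchy--Schwarz, $\eta_p(\theta)^2\le(1-2^{-\beta})\eta_p(\theta^2)$. Hence
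$$
\Var_{\eta_p}(\theta)\ge2^{-\beta}\eta_p(\theta^2)\ge2^{-\beta}\sum_{q=p}^{L-1}B^{2(q-p)}\eta_p(J_q)=\frac{2^{-\beta}}{\bar Z_p}s_{p,L}^2 ,
$$
which proves \eqref{eq:need}.
\end{proof}

\section{Proofs for Theorem \ref{theo:clip} and Proposition \ref{prop:four}}\label{app:clip}

Write $\kappa_l^+=\max(\kappa_l,h_l^\beta)$ and $\Omega_l=\{\check\kappa_l\ne\kappa_l^+\}$. Since $\kappa_0^+=1$, iterating \eqref{eq:clip} gives
$$
\check\kappa_l=\min_{0\le k\le l}2^{b(l-k)}\kappa_k^+\le1 .
$$

\begin{lemma}\label{lem:omega}
Under the hypotheses of Theorem \ref{theo:clip}, $\mu(\Omega_l)\le Ch_l^\beta$.
\end{lemma}

\begin{proof}
At a point of $\Omega_l$ there is a $k<l$ with $2^{b(l-k)}\kappa_k^+<\kappa_l^+$. As $\kappa_k^+\ge h_l^\beta$, this forces $\kappa_l^+=\kappa_l$. Using $\kappa_k^+\ge\kappa_k$, and then $\kappa_k^+\ge h_k^\beta$ with $\kappa_l\le1$, we obtain
\begin{equation}\label{eq:active}
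\Phi_k-\Phi_l>(l-k)\,b\log2\qquad\text{and}\qquad k>\frac{bl}{b+\beta}.
\end{equation}
By (A\ref{hyp:moment}) and Markov's inequality, the first event has probability at most $Ch_k^{r\beta/2}$.

In case (a), summing over $k>bl/(b+\beta)$ gives $\mu(\Omega_l)\le Ch_l^{r\beta b/(2(b+\beta))}$. The exponent is at least $\beta$, because $b\ge2\beta/(r-2)$.

In case (b), the first inequality in \eqref{eq:active} forces $l-k\le C$. Summing $Ch_k^\beta$ over these $k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:clip}]
Let $\check Z_l=\mu(\check\kappa_l)>0$ and $\check G_l=\check\kappa_{l+1}/\check\kappa_l\le2^b$. We have $\check Z_0=1$ and, by Lemma \ref{lem:omega},
$$
|\check Z_l-Z_\infty|\le\mu(\Omega_l)+h_l^\beta+\mu(|\Phi_l-\Phi_\infty|)\le Ch_l^{\beta/2}.
$$
This is (A\ref{hyp:rates})(i), and it shows that $\check Z_l\asymp1$. For the clipped densities $H_{p,q}\le2^{b(q-p)}\check Z_p/\check Z_q$, which gives (A\ref{hyp:rates})(iii).

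For (A\ref{hyp:rates})(ii), note that the divergence between consecutive clipped laws is
$$
(\check Z_l/\check Z_{l+1})^2\Var_{\check\eta_l}(\check G_l)\le C\mu\big(\check\kappa_l(\check G_l-1)^2\big).
$$
On $\Omega_l\cup\Omega_{l+1}$ the integrand is at most $4^b$, and this set has probability $\cO(h_l^\beta)$. Off this set,
\begin{align*}
\check\kappa_l(\check G_l-1)^2&=\big(1+\check G_l^{1/2}\big)^2\Big(\sqrt{\kappa_{l+1}^+}-\sqrt{\kappa_l^+}\Big)^2\\
&\le C\big(|\Phi_{l+1}-\Phi_l|^2+h_l^\beta\big),
\end{align*}
because $x\mapsto e^{-x/2}$ is Lipschitz on $[0,\infty)$. By (A\ref{hyp:moment}), the integral of the right side is $\cO(h_l^\beta)$. The statement on cost now follows from Theorem \ref{theo:cost}(i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:four}]
Let $\mu$ be uniform on $E=(0,1]$. Partition $E$ into sets $E_k$, $k\ge1$, with $\mu(E_k)\propto k^{-6}$. Choose $E_k'\subset E_k$ with $\mu(E_k')=h_k^{r\beta/2}\mu(E_k)$. On $E_k$ let $\kappa_l=h_k^\beta$ for all $l\le\infty$, except that $\kappa_l=1$ on $E_k'$ when $l>k$. Then
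$$
\mu(|\Phi_l-\Phi_\infty|^r)\le C\sum_{k\ge\max\{l,1\}}k^{r-6}h_k^{r\beta/2}\le Ch_l^{r\beta/2},
$$
so (A\ref{hyp:moment}) holds.

Suppose that densities $\check\kappa_l$ as in the statement satisfy (A\ref{hyp:rates})(ii)--(iii) with $b<\beta$. With identity kernels, $\psi_{k,L}=d\check\eta_L/d\check\eta_k$. By Lemma \ref{lem:critical}, the $\chi^2$-divergence of $\check\eta_L$ from $\check\eta_k$ is at most $Ch_k^\beta$. By Fatou's lemma along an almost everywhere convergent subsequence, the same is true with $\eta_\infty$ in place of $\check\eta_L$.

The functions $\kappa_0,\dots,\kappa_k$ are constant on $E_k$, so $Z_\infty\,d\check\eta_k/d\mu$ equals a constant $t_k>0$ there. Restricting the divergence to $E_k$ gives
$$
\mu(E_k\setminus E_k')\frac{(t_k-h_k^\beta)^2}{t_k}+\mu(E_k')\frac{(1-t_k)^2}{t_k}\le Ch_k^\beta .
$$
Since $(t_k-h_k^\beta)^2/t_k\ge t_k-2h_k^\beta$, the first term forces $t_k\le Ck^6h_k^\beta$. For large $k$ the second term is then at least $ck^{-12}h_k^{(r/2-1)\beta}$. As $r<4$, this is not $\cO(h_k^\beta)$, a contradiction.
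\end{proof}

\end{document}
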